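# TOTAL VARIATION LIMITS AND LARGE DEVIATIONS FOR WORDS IN RANDOM PERMUTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $r$ words in a free group and evaluate them at independent uniform permutations in $S_n$. Suppose the words freely generate a subgroup whose proper overgroups all have rank larger than $r$. It is shown that the resulting $r$ permutations are then within $O(n^{-c})$ in total variation of independent uniform permutations, conditioned on the forced relations between their signs. In a topology which makes composition continuous, $r$ words are shown to obey the large deviation principle of $r$ independent uniform permutations if and only if they lie in no subgroup of rank less than $r$. For such words this gives the limiting normalizing constants of exponential families whose sufficient statistics involve products of permutations.

## 1. Introduction

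Write $S_n$ for the group of permutations of $[n]=\{1,\dots,n\}$. Mukherjee [M] studied the models on $S_n$ with weights
$$\exp\Big\{\theta\sum_{i=1}^n f(i/n,\pi(i)/n)\Big\},$$
where $f$ is continuous. His tool was the large deviation principle (LDP) for a uniform permutation, regarded as a measure on the unit square ([HKMRS], [Tr]). He observed that composition is not continuous in this topology, and asked for an LDP in a topology which reflects the group structure.

Once composition is allowed, a basic question arises: when do several products of the same random permutations behave like independent uniform permutations?

Let $F_k$ be the free group on $x_1,\dots,x_k$. For $g\in F_k$ and $\pi=(\pi_1,\dots,\pi_k)\in S_n^k$, substituting $\pi_s$ for $x_s$ gives a permutation $g(\pi)$. For a fixed tuple of words $w=(w_1,\dots,w_r)$, put $w(\pi)=(w_1(\pi),\dots,w_r(\pi))$. Unless stated otherwise, $\pi$ is uniform on $S_n^k$.

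Puder and Parzanchevski [PP] proved that $w(\pi)$ is exactly uniform for all $n$ only when $w$ is part of a free basis. For one word the short cycles are understood [Ni]. Approximate uniformity in total variation is known for special words, such as the commutator [GS] and products of two nontrivial words in disjoint letters (see [LST]). The general question for one word is recorded in [CP, Section 1.3], where it is attributed to Féray.

For several words, Alekseev, Schneider and Thom [AST] conjectured the following. If the words lie in no subgroup of rank less than $r$, then $w(\pi)$ can be made uniform by changing $o(n)$ of its values on average. Shomroni [Sh, Theorems 3.42 and 3.43] recently proved this, by showing that the entropy of $w(\pi)$ is then $r\log n!-O(\sqrt n\log^2n)$. Such a bound gives neither convergence in total variation nor the probabilities of exponentially rare events. This paper treats both questions.

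### 1.1. Viewing tuples of permutations as measures

The following extension of the usual embedding records all products at once.

**Definition 1.1.** Let $\mathcal P_k$ be the compact space of probability measures on $[0,1]^{F_k}$, with the weak topology. For $\pi\in S_n^k$, let $L(\pi)\in\mathcal P_k$ be the law of $(g(\pi)(i)/n)_{g\in F_k}$ for a uniform $i\in[n]$.

The marginal of $L(\pi)$ on the coordinates $1$ and $g$ is
$$L_0(g(\pi)):=\frac1n\sum_{i=1}^n\delta_{(i/n,\,g(\pi)(i)/n)},$$
which is the measure used in [M]. A tuple $w$ defines a homomorphism $F_r\to F_k$, and hence a continuous map $\mathcal P_k\to\mathcal P_r$ sending $L(\pi)$ to $L(w(\pi))$. In this sense composition and inversion are continuous.

The rate function is a form of Bowen's $f$-invariant [Bo]. Shannon entropy is denoted by $\operatorname{Ent}$.

**Definition 1.2.** A *tree* is a finite set $T\subset F_k$ which contains $1$ and is connected under the edges $t\to tx_s$. Put $T_s=\{t\in T:tx_s\in T\}$. The law $\nu$ of a finite valued vector $(Z_t)_{t\in T}$ is *balanced* if $(Z_t)_{t\in T_s}$ and $(Z_{tx_s})_{t\in T_s}$ have the same law for each $s$. Set
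$$J_T(\nu)=\operatorname{Ent}(Z_1)+\sum_{s=1}^k\operatorname{Ent}(Z_{T_s})-\operatorname{Ent}(Z_T)$$
for balanced $\nu$, and $J_T(\nu)=\infty$ otherwise.

If all coordinates of $\mu\in\mathcal P_k$ are uniform, set $I_k(\mu)=\sup_{T,m}J_T(\mu_{T,m})$, where $\mu_{T,m}$ is the law of the first $m$ binary digits of the coordinates in $T$. Otherwise set $I_k(\mu)=\infty$.

### 1.2. Main results of this paper

**Definition 1.3.** Let $r\ge1$ and $H=\langle w_1,\dots,w_r\rangle$. The tuple $w$ is *compressed* if every subgroup of $F_k$ containing $H$ has rank at least $r$. It is *closed* if, in addition, $H$ is the only such subgroup of rank $r$.

A compressed tuple is a free basis of $H$. The two conditions then say that $H$ is respectively compressed [DV] and strictly compressed [JZ].

The signs of the $w_j(\pi)$ may satisfy relations; for example, a commutator is always even. Let
$$G_n(w)=\big\{\sigma\in S_n^r:(\operatorname{sgn}\sigma_1,\dots,\operatorname{sgn}\sigma_r)\in w(\{\pm1\}^k)\big\}.$$
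The first main result says that, for closed tuples, these relations are asymptotically the only thing a test can detect.

**Theorem 1.4.**

(a) *If $w$ is closed, there is $c>0$ such that*
$$d_{TV}\big(w(\pi),\operatorname{Unif}(G_n(w))\big)=O(n^{-c}).\tag{1.1}$$
*Further, for every $g\in F_k\setminus H$ there is $c>0$ such that*
$$d_{TV}\big((w(\pi),\,g(\pi)(1)),\operatorname{Unif}(G_n(w)\times[n])\big)=O(n^{-c}).\tag{1.2}$$

(b) *Only closed tuples have both properties. If $w$ is not compressed, the distance in (1.1) tends to $1$. If $w$ is compressed but not closed, the distance in (1.2) tends to $1$ for some $g\notin H$.*

Part (a) also describes the law of an arbitrary tuple. Suppose $H\ne\{1\}$, and let $\rho$ be the least rank of a subgroup containing $H$. Ascending chains of subgroups of bounded rank stabilize [Ta], so there is a maximal such subgroup of rank $\rho$. Any basis $\tilde w$ of it is closed, and $w=\varphi(\tilde w)$ for a tuple $\varphi$ of words in $\rho$ letters. Applying (1.1) to $\tilde w$ gives the following.

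**Corollary 1.5.** *For every tuple $w$ with $H\neq\{1\}$ there is $c>0$ such that $d_{TV}(w(\pi),\varphi(\sigma))=O(n^{-c})$, where $\sigma$ is uniform on $G_n(\tilde w)$.*

**Remark 1.6.** Suppose $w$ is compressed but not closed. It is not decided here whether the distance in (1.1) alone can ever tend to $0$. Section 3 gives an example where it tends to $1$.

The second main result shows that large deviations are governed by the weaker of the two conditions. Let $\mathcal U$ be the set of probability measures on $[0,1]^2$ with uniform marginals. For continuous $f_1,\dots,f_r$ on $[0,1]^2$ and $\theta\in\mathbb R^r$, consider the model on $S_n^k$ given by
$$\mathbb Q_{n,\theta}(\pi)=\exp\Big\{\sum_{j=1}^r\theta_j\sum_{i=1}^nf_j\big(i/n,\,w_j(\pi)(i)/n\big)-Z_n(\theta)\Big\}.$$

**Theorem 1.7.**

(a) *$L(\pi)$ satisfies an LDP on $\mathcal P_k$ with speed $n$ and good rate function $I_k$.*

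(b) *The following are equivalent.*

- (i) *The tuple $w$ is compressed.*
- (ii) *$L(w(\pi))$ satisfies the LDP with speed $n$ and rate function $I_r$.*
- (iii) *For all continuous $f_j$ and all $\theta$,*
$$\lim_{n\to\infty}\frac{Z_n(\theta)-Z_n(0)}n=\sum_{j=1}^r\sup_{\mu\in\mathcal U}\{\theta_j\mu(f_j)-D(\mu\|\mathrm{Leb})\},\tag{1.3}$$
*where $D$ is the Kullback–Leibler divergence.*

(c) *If $w$ is compressed, then under $\mathbb Q_{n,\theta}$ each $L_0(w_j(\pi))$ converges weakly in probability to the unique maximizer of the $j$-th supremum.*

**Remark 1.8.** Part (a) is essentially Bowen's counting formula [Bo]; see also [BC]. The new content is in (b) and (c). Each term of (1.3) can be computed by the iterative scaling algorithm of [M, Theorem 1.5], however many letters the words share.

### 1.3. Outline of the paper

Section 2 proves both theorems. The proof of Theorem 1.4 has three parts.

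1. The sizes $n$ and $n+1$ are compared after revealing a few hidden points. This follows the cavity scheme of [ASS] and the pinning method of [Mo], [CKPZ]. For closed tuples a strict inequality allows the number of revealed points to have bounded mean. It follows that, for most $n$, the square root of the density is close to a polynomial of low degree, apart from signs.
2. Squares of such polynomials have almost their uniform expectation. This forces the density to be nearly constant on the allowed signs.
3. The first comparison, applied to a truncated divergence, carries the conclusion to every $n$.

Section 3 contains examples. The appendix proves the estimate on polynomials.

## 2. Proofs of main results

Below, $c$ and $C$ are positive constants which do not depend on $n$ and may change from line to line.

**Definition 2.1.** A *labelled graph* $\Gamma=(V,E)$ is a finite connected directed multigraph with a base vertex $o$. Each edge $e$ runs from $e^-$ to $e^+$ and has a label in $[k]$. Let $E_s$ be the set of edges labelled $s$, and write $A^\pm=\{e^\pm:e\in A\}$.

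An edge of $E_s$ spells $x_s$ forwards and $x_s^{-1}$ backwards. The closed walks at $o$ spell a subgroup $H(\Gamma)\le F_k$. The graph is *folded* if $e\mapsto e^+$ and $e\mapsto e^-$ are injective on each $E_s$.

The following facts are standard [St].

- The rank of $H(\Gamma)$ is at most $\operatorname{cyc}(\Gamma):=|E|-|V|+1$.
- If $\Gamma$ is folded, equality holds, and the edges outside a spanning tree give a free basis. Also, walks from $o$ to different vertices spell words in different right cosets of $H(\Gamma)$.
- Every finitely generated subgroup is $H(\Gamma)$ for a folded $\Gamma$, which can be chosen to contain a walk from $o$ spelling any given word.

Call a set function $u$ a *redundancy* if it is supermodular and vanishes on sets of size at most one. For disjoint $A,B$ write $u(A;B)=u(A\cup B)-u(A)-u(B)$.

The partition argument in the next lemma is that of [Sh, Section 2], which rests on [Na]. It is repeated because a weaker hypothesis and the strict form (b) are needed here.

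**Lemma 2.2.** *Let $\Gamma$ be folded. Let $u$ and $u_s$ be redundancies on $V$ and $E_s$, such that $u_s(A;B)\le u(A^\pm;B^\pm)$ for both signs and all disjoint $A,B\subset E_s$.*

(a) *There are labelled quotient graphs $\Gamma_\lambda=(V_\lambda,E_\lambda)$ of $\Gamma$, for $\lambda>0$, such that*
$$u(V)=\int_0^\infty(|V|-|V_\lambda|)\,d\lambda,\qquad \sum_su_s(E_s)=\int_0^\infty(|E|-|E_\lambda|)\,d\lambda.$$
*Two vertices $v,v'$ are identified in $\Gamma_\lambda$ whenever $u(\{v,v'\})>\lambda$.*

(b) *If $H(\Gamma)$ is generated by a closed tuple, then*
$$\sum_su_s(E_s)\le\alpha\,u(V),\qquad \alpha:=1-\frac1{2|V|}.$$

*Proof.* (a) Among the partitions $\mathcal B$ of $V$ which maximize
$$\sum_{B\in\mathcal B}u(B)-\lambda(|V|-|\mathcal B|),$$
let $V_\lambda$ be one with the most blocks. The maximum is piecewise linear in $\lambda$, with slope $-(|V|-|V_\lambda|)$. It equals $u(V)$ at $\lambda=0$ and vanishes for large $\lambda$. This proves the first formula. Partitioning each $E_s$ in the same way gives $E_\lambda$ and the second formula.

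Call a set $A$ *tight* for $u$ if $u(A)-\sum_iu(A_i)>\lambda(p-1)$ for every partition of $A$ into $p\ge2$ parts $A_i$. Each block $A$ of $E_s$ is tight for $u_s$, since otherwise it could be split. Applying the hypothesis $p-1$ times shows that $A^+$ and $A^-$ are tight for $u$. So is a pair with $u(\{v,v'\})>\lambda$. It therefore suffices to show that every tight set $A\subset V$ lies in one block.

Suppose $A$ meets the blocks $B_1,\dots,B_p$, with $p\ge2$. Apply supermodularity to $A\cup B_1\cup\dots\cup B_{i-1}$ and $B_i$, and sum over $i$. This gives
$$u\Big(\bigcup_iB_i\Big)-\sum_iu(B_i)\ \ge\ u(A)-\sum_iu(A\cap B_i)\ >\ \lambda(p-1).$$
Merging the $B_i$ would then improve the partition, a contradiction.

(b) If $\Gamma_\lambda$ identifies no vertices, it identifies no edges. Otherwise $H(\Gamma_\lambda)\supsetneq H(\Gamma)$, so $\operatorname{cyc}(\Gamma_\lambda)\ge\operatorname{cyc}(\Gamma)+1$. This says $|E|-|E_\lambda|\le|V|-|V_\lambda|-1$. In both cases $|E|-|E_\lambda|\le\alpha(|V|-|V_\lambda|)$, and integration finishes the proof. $\square$

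Until Theorem 1.4(a) is proved, fix a closed tuple $w$ and a folded graph $\Gamma$ with $H(\Gamma)=H$.

**Definition 2.3.** Let $\pi_s$ ($s\in[k]$) and $\tau_v$ ($v\in V$) be independent uniform permutations. Define $\beta\in S_n^E$ by
$$\beta_e=\tau_{e^-}\,\pi_s\,\tau_{e^+}^{-1},\qquad e\in E_s.$$
Let $i_1,i_2,\dots$ be independent uniform points of $[n]$. The $j$-th *mark* is $X_j=(\tau_v(i_j))_{v\in V}$. Put $W_l=(\beta,X_1,\dots,X_l)$.

This law is denoted by $\mathbb P$. Under the reference law $\mathbb U$, $W_l$ is uniform on $S_n^E\times([n]^V)^l$. Let $p_l$ be the density of $W_l$ under $\mathbb P$ with respect to $\mathbb U$.

A function on $S_n^E$ has *degree at most $d$* if it is a linear combination of indicators of events which prescribe at most $d$ values of each $\beta_e$. By Young's rule, this holds exactly when its Fourier components $(\lambda_e)_{e\in E}$ all have first rows of length at least $n-d$. See [D] and [Sa] for the representation theory used here. The next result is proved in the appendix.

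**Proposition 2.4.** *There is $\gamma\in(0,1)$ such that, for all large $n$ and every real function $h$ of degree at most $n^\gamma$,*
$$|\mathbb E_{\mathbb P}h^2-\mathbb E_{\mathbb U}h^2|\le n^{-\gamma}\,\mathbb E_{\mathbb U}h^2.$$

The truncated divergence is defined as follows. For $0<\varepsilon\le1/2$ let $\log_\varepsilon t=(1-t^{-\varepsilon})/\varepsilon$, and let $\log_0=\log$. If $W$ has likelihood ratio $p(W)$, put
$$D_\varepsilon(W)=\mathbb E_{\mathbb P}\log_\varepsilon p(W)=\mathbb E_{\mathbb U}\,\psi_\varepsilon(p(W)),\qquad \psi_\varepsilon(t)=t\log_\varepsilon t-t+1.$$
Here $\psi_\varepsilon(1)=\psi_\varepsilon'(1)=0$ and $\psi_\varepsilon''(t)=(1-\varepsilon)t^{-1-\varepsilon}$. So $D_\varepsilon$ is nonnegative, and it cannot increase when data are discarded.

Write $D_\varepsilon(X\mid W)$ for the divergence between the conditional laws given $W$; it is a function of $W$. The identity $\log_\varepsilon(ab)=\log_\varepsilon a+a^{-\varepsilon}\log_\varepsilon b$ gives the chain rule
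$$D_\varepsilon(W,X)=D_\varepsilon(W)+\mathbb E_{\mathbb P}\big[p(W)^{-\varepsilon}D_\varepsilon(X\mid W)\big].\tag{2.1}$$
Comparing second derivatives, and using $\log_\varepsilon\le\log$, gives
$$(1-\varepsilon)(\max p)^{-\varepsilon}D_0\le D_\varepsilon\le D_0.\tag{2.2}$$
Finally, $\psi_\varepsilon(t)\ge(1-t)_+^2/4$ and $t-t^{1-\varepsilon}\le(t-1)_+$. Hence for $\varepsilon>0$,
$$d_{TV}^2/4\le D_\varepsilon\le d_{TV}/\varepsilon.\tag{2.3}$$

Choose $a\in(0,1/2)$ so small that $\alpha_1:=\alpha e^{ak|V|}/(1-a)<1$. Fix a large integer $N$, and let $\varepsilon$ be either $0$ or $a/\log N$. Let $\Phi_n(l)$ denote $D_\varepsilon(W_l)$ for permutations of size $n$, and put $\delta_n(l)=\Phi_n(l+1)-\Phi_n(l)\ge0$.

**Lemma 2.5.** *For $2\le n\le N$ and $l\ge0$,*
$$\Phi_{n+1}(l+1)\le\Phi_n(l)+\alpha_1\,\delta_n(l+k-1)+C(l+1)\frac{\log n}n,$$
*where $C$ does not depend on $N$ or $l$.*

*Proof.* At size $n$, let $Y_s$ be the restriction of the mark $X_{l+s}$ to $E_s^+$, and let $Y=(Y_1,\dots,Y_k)$. The lemma follows from the two inequalities
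$$\Phi_{n+1}(l+1)\le D_\varepsilon(W_l,Y)+C(l+1)\frac{\log n}n,\tag{2.4}$$
$$D_\varepsilon(W_l,Y)\le\Phi_n(l)+\alpha_1\,\delta_n(l+k-1).\tag{2.5}$$

For (2.4), work at size $n+1$ and condition on the last mark, which is uniform under both laws. After relabelling, one may assume that all its coordinates and its hidden point $i_{l+1}$ equal $n+1$. Then each $\tau_v$ is uniform among the permutations fixing $n+1$.

Let $\omega$ record which $\beta_e$ fix $n+1$, and which coordinates of the other marks equal $n+1$. Under $\mathbb U$ its entries are independent Bernoulli variables with mean $1/(n+1)$. Under $\mathbb P$ they have the same means, but form at most $k+l$ independent groups of bounded size, with equal entries in each group. Thus
$$D_\varepsilon(\omega)\le D_0(\omega)\le C(l+1)(\log n)/n.$$

Given $\omega$, transform the data bijectively as follows. Delete $n+1$ from the cycles of each $\beta_e$, record $\beta_e^{-1}(n+1)$ when it differs from $n+1$, and drop the marks equal to $n+1$. Under $\mathbb U$ the result is uniform.

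Under $\mathbb P$ the new permutations are $\tau_{e^-}\pi_s'\tau_{e^+}^{-1}$, where $\pi'_s$ is $\pi_s$ with $n+1$ deleted. The recorded points are $\tau_{e^+}(\pi_s^{-1}(n+1))$. Now $\pi'_s$ and $\pi_s^{-1}(n+1)$ are independent and uniform. So the result has the law of $(W_l,Y)$ at size $n$, with some marks and some $Y_s$ omitted. Its divergence is at most $D_\varepsilon(W_l,Y)$. Since $\mathbb E_{\mathbb P}\,p(\omega)^{-\varepsilon}\le1$, (2.1) gives (2.4).

For (2.5), put $j=l+k-1$ and $X=X_{j+1}$. Given $W_j$, define
$$u(A)=D_0\big((X_v)_{v\in A}\mid W_j\big),\qquad A\subset V.$$
This is $|A|\log n$ minus an entropy, and each $X_v$ is conditionally uniform. So $u$ is a redundancy.

For $e\in E_s$ one has $\beta_e(X_{e^+})=\tau_{e^-}(\pi_s(i_{j+1}))$. The point $\pi_s(i_{j+1})$ is uniform and independent of $(\pi,\tau,W_j)$. Therefore $u(A^+)=u(A^-)$ for all $A\subset E_s$. Lemma 2.2(b), with $u_s(A)=u(A^+)$, gives $\sum_su(E_s^+)\le\alpha u(V)$.

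Now expand $D_0(Y\mid W_l)$ by the chain rule. The term belonging to $Y_s$ can only increase if one conditions on the other $k-1$ new marks in full. Since the marks are exchangeable,
$$D_0(Y\mid W_l)\le\sum_s\mathbb E_{\mathbb P}[u(E_s^+)\mid W_l]\le\alpha\,\mathbb E_{\mathbb P}[u(V)\mid W_l].$$
The conditional density of a mark is at most $n^{|V|}$, and $n^\varepsilon\le e^a$. Hence $p_l^{-\varepsilon}\le e^{a(k-1)|V|}p_j^{-\varepsilon}$, and by (2.2),
$$u(V)\le(1-a)^{-1}e^{a|V|}D_\varepsilon(X\mid W_j).$$
Combining these bounds with (2.1) and (2.2),
$$D_\varepsilon(W_l,Y)-\Phi_n(l)\le\alpha\,\mathbb E_{\mathbb P}[p_l^{-\varepsilon}u(V)]\le\alpha_1\mathbb E_{\mathbb P}[p_j^{-\varepsilon}D_\varepsilon(X\mid W_j)]=\alpha_1\delta_n(j).\qquad\square$$

**Lemma 2.6.** *Let $0<\eta<1/2$. For every large $N$ there is $n\in[N-N^{1-\eta},N]$ such that, at size $n$,*
$$\kappa:=D_0(W_2)-D_0(W_0)\le CN^{\eta-1}\log^2N,\tag{2.6}$$
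*and, for $\varepsilon=a/\log N$,*
$$\Phi_N(1)\le\Phi_n(0)+CN^{-\eta}\log^2N.\tag{2.7}$$

*Proof.* Choose $q\in(0,1)$ with $\alpha_2:=\alpha_1q^{1-k}<1$. Put
$$z_n=(1-q)\sum_{l\ge0}q^l\Phi_n(l+1),\qquad y_n=(1-q)\sum_{l\ge0}q^l\delta_n(l).$$
The series converge because $\delta_n(l)\le|V|\log n$. Averaging Lemma 2.5 over $l$ gives
$$z_{n+1}\le z_n-(1-\alpha_2)y_n+C(\log n)/n.\tag{2.8}$$
Since $z_2\le C$ and $z_{N+1}\ge0$, it follows that $\sum_{n=2}^Ny_n\le C\log^2N$ for both values of $\varepsilon$. So some $n$ in the stated interval has $y_n\le CN^{\eta-1}\log^2N$ for both values at once.

For $\varepsilon=0$ this gives (2.6), because $\kappa=\delta_n(0)+\delta_n(1)\le Cy_n$. For the other value, (2.8) gives
$$\Phi_N(1)\le z_N\le z_n+CN^{-\eta}\log N.$$
As $z_n=\Phi_n(0)+y_n/(1-q)$, this proves (2.7). $\square$

*Proof of Theorem 1.4.* (a) The sign vector of $\beta$ is a homomorphic image of the sign vector of $(\pi,\tau)$, so it is uniform on a subgroup of $\{\pm1\}^E$. Let $G_n\le S_n^E$ be the preimage of that subgroup. Its index $\iota$ does not depend on $n\geq2$. Let $\mathbb U_0$ be $\mathbb U$ conditioned on $\beta\in G_n$.

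Take $\eta=\gamma/2$, let $n$ be given by Lemma 2.6, and put $d=\lfloor n^\gamma\rfloor$.

*Step 1: approximation of $\sqrt{p_0}$.* For $s\in[k]$, let $\Theta_s$ be the involution of $W_2$ which multiplies each $\beta_e$, $e\in E_s$, on the right by the transposition $(X_{1,e^+}\ X_{2,e^+})$. A transposition of equal points is the identity.

The map $\Theta_s$ preserves $\mathbb U$. It also preserves $\mathbb P$, since it amounts to replacing $\pi_s$ by $\pi_s\circ(i_1\ i_2)$. Thus $p_2\circ\Theta_s=p_2$. The squared Hellinger distance is at most the divergence, so $\|\sqrt{p_2}-\sqrt{p_0}\|_{L^2(\mathbb U)}^2\le\kappa$. Therefore
$$\|\sqrt{p_0}\circ\Theta_s-\sqrt{p_0}\|_{L^2(\mathbb U)}^2\le4\kappa.$$

Under $\mathbb U$ the transpositions are independent, because $\Gamma$ is folded. The left side thus equals $2\langle\sqrt{p_0},(I-K_s)\sqrt{p_0}\rangle$, where $K_s$ makes one random transposition step in each coordinate of $E_s$. On the component $(\lambda_e)$ the operator $K_s$ is the scalar $\prod_{e\in E_s}\zeta(\lambda_e)$, where by [D, Chapter 3D]
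$$\zeta(\lambda)=\frac1n+\frac2{n^2}\sum_{(i,j)\in\lambda}(j-i).$$
The sum lies between $-n(\lambda_1'-1)/2$ and $n(\lambda_1-1)/2$, where $\lambda'$ is the conjugate partition. So $|\zeta(\lambda)|\le\max(\lambda_1,\lambda_1')/n$.

Let $h$ be the projection of $\sqrt{p_0}$ onto the components in which every $\lambda_e$ has a row or a column of length at least $n-d$. On each remaining component, some $I-K_s$ is at least $d/n$. By (2.6),
$$\xi^2:=\|\sqrt{p_0}-h\|^2_{L^2(\mathbb U)}\le 2k\kappa n/d\le N^{-c}.$$

*Step 2: total variation at size $n$.* Conjugating a partition tensors its representation with the sign. So on each coset $B$ of $A_n^E$, the function $h$ agrees with a function $h_B$ of degree at most $d$.

An event which prescribes $O(d)$ values of $\beta$ is a disjoint union of events which prescribe $O(d)$ values of $(\pi,\tau)$. For large $n$, each of the latter is independent of the signs of $(\pi,\tau)$. Thus $\mathbb E_{\mathbb P}[1_Bh_B^2]=\mathbb P(B)\mathbb E_{\mathbb P}h_B^2$, and likewise under $\mathbb U$. Since $\mathbb P(B)\le\iota\,\mathbb U(B)$, Proposition 2.4 gives
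$$\mathbb E_{\mathbb P}h^2\le(1+n^{-\gamma})\,\iota\sum_B\mathbb U(B)\,\mathbb E_{\mathbb U}h_B^2=(1+n^{-\gamma})\,\iota\,\mathbb E_{\mathbb U}h^2\le(1+n^{-\gamma})\,\iota.$$

Let $p=p_0/\iota$, which is the density with respect to $\mathbb U_0$, and let $h_0=h/\sqrt\iota$. With norms and expectations taken under $\mathbb U_0$,
$$\|\sqrt p-h_0\|_2\le\xi,\qquad \mathbb E[p\,h_0^2]\le1+n^{-\gamma}.$$
By Cauchy–Schwarz, $\|p-\sqrt p\,h_0\|_1\le\xi$, and so $\mathbb E[\sqrt p\,h_0]\ge1-\xi$. Expanding the square gives $\|\sqrt p\,h_0-1\|_2^2\le n^{-\gamma}+2\xi$. Hence
$$\|p-1\|_1\le\xi+(n^{-\gamma}+2\xi)^{1/2}\le N^{-c}.\tag{2.9}$$

*Step 3: passage to size $N$.* Take $\varepsilon=a/\log N$, and let $D^0_\varepsilon$ denote the divergence with reference law $\mathbb U_0$. At every size, $D_\varepsilon=\log_\varepsilon\iota+\iota^{-\varepsilon}D^0_\varepsilon$.

By (2.3) and (2.9), $D^0_\varepsilon(W_0)\le N^{-c}$ at size $n$. By (2.7), $D^0_\varepsilon(W_1)\le N^{-c}$ at size $N$. Another use of (2.3) shows that, for all large $N$,
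$$d_{TV}\big(W_1,\operatorname{Unif}(G_N\times[N]^V)\big)\le N^{-c}.\tag{2.10}$$

*Step 4: return to the words.* Put $\pi'_s=\tau_o\pi_s\tau_o^{-1}$. Multiplying the $\beta_e^{\pm1}$ along the closed walks which spell $w_1,\dots,w_r$ gives $w(\pi')$.

This map $S_N^E\to S_N^r$ sends the uniform law to the uniform law. Indeed, this is clear for a spanning tree basis, and a change of basis acts bijectively on $S_N^r$. The preimage of $G_N(w)$ is $G_N$, because two sign vectors with the same products along closed walks differ by signs attached to the vertices. So (2.10) implies (1.1).

For $g\notin H$, choose $\Gamma$ to contain a walk from $o$ which spells $g$. It ends at some $v\ne o$. The product along this walk is $\tau_og(\pi)\tau_v^{-1}$, which sends $X_{1,v}$ to $g(\pi')(X_{1,o})$. By (2.10), the triple
$$\big(w(\pi'),\ X_{1,o},\ g(\pi')(X_{1,o})\big)$$
is within $N^{-c}$ of uniform on $G_N(w)\times[N]^2$. The pair $(\pi',X_{1,o})$ is uniform. By conjugation symmetry, the conditional distance is the same for every value of $X_{1,o}$. This proves (1.2).

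(b) Note that $|G_n(w)|\ge(n!/2)^r$. If $w$ is not compressed, then $w(\pi)$ takes at most $(n!)^{r-1}$ values. If $w$ is compressed but not closed, choose a subgroup $K\supsetneq H$ of rank $r$ and $g\in K\setminus H$. Then $(w(\pi),g(\pi)(1))$ takes at most $(n!)^r$ values. In each case the support is a vanishing fraction of the target set. $\square$

The proof of Theorem 1.7 uses a count of types. Given a colouring $\chi:[n]\to\mathcal A$ by a fixed finite set, the *$T$-type* of $\pi$ is the law of $(\chi(t(\pi)(i)))_{t\in T}$ for a uniform $i$. Call a law $\nu$ on $\mathcal A^T$ *admissible* if it is balanced, $n\nu$ is integer valued, and $Z_1$ has the empirical law of $\chi$. Every type is admissible.

**Lemma 2.7.**

(a) *For admissible $\nu$, the set of $\pi$ of type $\nu$ is a disjoint union of*
$$\exp\{n\operatorname{Ent}(Z_T)-n\operatorname{Ent}(Z_1)+O(\log n)\}$$
*sets of the form $\{b_s\circ\pi_s=a_s\text{ for all }s\}$. Here $a_s$ and $b_s$ are colourings whose empirical law is the law of $Z_{T_s}$. The probability of type $\nu$ is $e^{-nJ_T(\nu)+O(\log n)}$.*

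(b) *If the empirical law of $\chi$ converges, the $T$-type satisfies an LDP. The rate function is $J_T$ on laws under which $Z_1$ has the limiting law, and is infinite elsewhere.*

*Proof.* (a) Consider families of colourings $(\chi_t)_{t\in T}$ with $\chi_1=\chi$ and joint empirical law $\nu$. Their number is as stated, by Stirling's formula. Such a family equals $(\chi\circ t(\pi))_{t\in T}$ exactly when $\chi_t\circ\pi_s=\chi_{tx_s}$ for all $s$ and $t\in T_s$. For each $s$ this condition has probability $\exp\{-n\operatorname{Ent}(Z_{T_s})+O(\log n)\}$.

(b) The upper bound follows because there are polynomially many types. For the lower bound, note that the balanced laws form a rational polytope on which $J_T$ is continuous. Approximate the target law by a rational balanced law. Then add boundedly many constant configurations to obtain denominator $n$. The result becomes admissible after $\chi$ is changed on an arbitrarily small proportion of points, and this changes every type by an arbitrarily small amount. $\square$

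*Proof of Theorem 1.7.* (a) Colour $i$ by the first $m$ binary digits of $i/n$. Lemma 2.7 and the Dawson–Gärtner theorem [DZ, Theorem 4.6.1] give an LDP for the empirical measure of all digits of all coordinates. Contract it under the continuous map from digit sequences to $[0,1]$. A measure with uniform coordinates has a unique preimage, so the rate function is $I_k$.

(b) *(i) implies (ii).* A change of basis of $H$ acts bijectively on $S_n^r$ and continuously on $\mathcal P_r$. So one may assume that $w$ is a spanning tree basis of a folded graph $\Gamma$. As in (a), it suffices to prove that the $T'$-type of $w(\pi)$ satisfies the LDP of Lemma 2.7(b), for every tree $T'\subset F_r$.

By Lemma 2.7(a), the upper bound follows from the estimate
$$\mathbb P(b_j\circ w_j(\pi)=a_j\text{ for all }j)\le\exp\Big\{-n\sum_jh_j+O(\log n)\Big\}.\tag{2.11}$$
Here $a_j,b_j$ are any colourings with boundedly many colours, and $h_j$ is the entropy of the empirical law of $a_j$.

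To prove (2.11), use the joint colouring $\chi=(a_j,b_j)_{j\le r}$ and a tree $T\subset F_k$ containing every $w_j$. Let $\nu$ be the $T$-type of some $\pi$ in the event. Regard $T$ as a folded graph, and put
$$u(A)=\sum_{t\in A}\operatorname{Ent}(Z_t)-\operatorname{Ent}(Z_A),\qquad u_s(A)=u(A^-)=u(A^+).$$
The variables $Z_1$ and $Z_{w_j}$ share a component of entropy $h_j$, so $u(\{1,w_j\})\ge h_j$. For the quotients $T_\lambda$ of Lemma 2.2(a), it follows that $w_j\in H(T_\lambda)$ whenever $h_j>\lambda$. Adjoining the other $w_j$ gives a subgroup of rank at least $r$. So $\operatorname{cyc}(T_\lambda)\ge\#\{j:h_j>\lambda\}$, and
$$J_T(\nu)=u(T)-\sum_su(T_s)=\int_0^\infty\operatorname{cyc}(T_\lambda)\,d\lambda\ge\sum_jh_j.$$
Summing Lemma 2.7(a) over these types gives (2.11).

The lower bound holds for every spanning tree basis, compressed or not. Identify $F_r$ with $H$, and let $t_v$ be the word spelled by the spanning tree from $o$ to $v$. Put
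$$T=\{g\,t_v:g\in T',\ v\in V\}.$$
An edge $e\in E_s$ of the spanning tree satisfies $t_{e^-}x_s=t_{e^+}$, and gives one edge of $T$ for each $g\in T'$. The $j$-th remaining edge satisfies $t_{e^-}x_s=w_jt_{e^+}$, and gives one edge for each $g\in T'_j$. These $|T|-1$ edges connect $T$. So $T$ is a tree, and they are all of its edges.

Given a balanced law $\nu'$ on $\mathcal A^{T'}$, let the vectors $(Z_{gt_v})_{g\in T'}$, $v\in V$, be independent with law $\nu'$. Their joint law $\nu$ is balanced, because $\Gamma$ is folded. For the same reason,
$$J_T(\nu)=\operatorname{Ent}(Z_1)+(|V|-1)\operatorname{Ent}(Z_{T'})+\sum_j\operatorname{Ent}(Z_{T'_j})-|V|\operatorname{Ent}(Z_{T'})=J_{T'}(\nu').$$
The $T'$-type of $w(\pi)$ is a marginal of the $T$-type of $\pi$. So Lemma 2.7(b) gives the lower bound.

*(ii) implies (iii).* By Varadhan's lemma, the limit is the same as for $r$ independent uniform permutations. In that case the normalizing constant factors, and [M, Theorem 1.4(a)] gives (1.3).

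*(iii) implies (i).* Suppose that $H$ lies in a subgroup $K$ of rank $\rho<r$. Colour each $i$ by the first binary digit of $i/n$. Apply the lower bound just proved to a spanning tree basis of $K$, with a tree $T'$ containing that basis and all the $w_j$. The law under which all coordinates equal one fair bit has $J_{T'}=\rho\log2$. So for each $\delta>0$, with probability at least $2^{-\rho n-o(n)}$, every $w_j(\pi)$ changes the colour of at most $\delta n$ points. (This is trivial if $\rho=0$.)

Take $f_j(x,y)=\min\{0,(x-\frac12)(y-\frac12)\}$ and $\theta_j=t>0$. The left side of (1.3) is then at least $-\rho\log2$ for every $t$. As $t\to\infty$, compactness and lower semicontinuity show that each supremum tends to
$$-\min\{D(\mu\|\mathrm{Leb}):\mu\in\mathcal U,\ \mu(f_j)=0\}=-\log2.$$
So (1.3) fails for large $t$.

(c) By (ii) and exponential tilting, $L(w(\pi))$ has the same LDP under $\mathbb Q_{n,\theta}$ as in the model with $r$ independent permutations. By contraction and [M, proof of Theorem 1.4(b)], the rate function of $L_0(w_j(\pi))$ vanishes only at the stated maximizer. This gives convergence in probability. $\square$

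## 3. Some examples

### 3.1. Closed tuples

A single nontrivial word is closed exactly when it is not a proper power. Such a word is therefore asymptotically uniform on $A_n$ if all its exponent sums are even, and on $S_n$ otherwise. This covers $x_1x_2x_1^2x_2^2$, the smallest open case mentioned in [CP].

For a large family with several words, suppose that $w_j$ reduces to $x_j$, for each $j\le r$, when the letters $x_{r+1},\dots,x_k$ are erased. Every subgroup $K\supset H$ then maps onto $F_r$, and so has rank at least $r$. If its rank is $r$, this map is injective because $F_r$ is Hopfian, and so $K=H$. All sign vectors occur. Hence $w(\pi)$ is within $O(n^{-c})$ of $r$ independent uniform permutations, however the extra letters are interleaved.

The pair $([x_1,x_2],[x_1,x_3])$ is also closed. By [ST, Table 1], in any subgroup of rank two containing both words, they lie in complementary free factors. Neither word is a proper power, so they form a basis of that subgroup. Thus $([\pi_1,\pi_2],[\pi_1,\pi_3])$ is asymptotically uniform on $A_n^2$.

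### 3.2. Tuples which are not closed

Any two non commuting words form a compressed pair. In particular, $(\pi_1,\pi_2\pi_1\pi_2^{-1})$ has the large deviations of two independent uniform permutations. Its two entries always have the same cycle type, so its distance from uniform tends to $1$. The hypothesis of Theorem 1.7(b)(i) is therefore not enough for (1.1).

The triple $(x_1,x_2,x_1x_2)$ is not compressed. Any two of $\pi_1,\pi_2,\pi_1\pi_2$ are exactly independent, yet (1.3) fails for some choice of the $f_j$ and $\theta$.

## References

[ASS] M. Aizenman, R. Sims and S. Starr, Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. Phys. Rev. B 68 (2003).

[AST] V. Alekseev, J. Schneider and A. Thom, On the asymptotic equidistribution of word values in symmetric groups. arXiv:2507.13928.

[B] C. Bordenave, A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. Ann. Sci. Éc. Norm. Supér. 53 (2020).

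[BC] C. Bordenave and P. Caputo, Large deviations of empirical neighborhood distribution in sparse random graphs. Probab. Theory Related Fields 163 (2015).

[Bo] L. Bowen, The ergodic theory of free group actions: entropy and the $f$-invariant. Groups Geom. Dyn. 4 (2010).

[CKPZ] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová, Information-theoretic thresholds from the cavity method. Adv. Math. 333 (2018).

[CP] G. Chapuy and G. Perarnau, Composition of random functions and word reconstruction. arXiv:2603.28936.

[D] P. Diaconis, Group representations in probability and statistics. IMS (1988).

[DV] W. Dicks and E. Ventura, The group fixed by a family of injective endomorphisms of a free group. Contemp. Math. 195 (1996).

[DZ] A. Dembo and O. Zeitouni, Large deviations techniques and applications, second edition. Springer (1998).

[GS] S. Garion and A. Shalev, Commutator maps, measure preservation, and $T$-systems. Trans. Amer. Math. Soc. 361 (2009).

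[HKMRS] C. Hoppen, Y. Kohayakawa, C. G. Moreira, B. Ráth and R. M. Sampaio, Limits of permutation sequences. J. Combin. Theory Ser. B 103 (2013).

[JZ] A. Jaikin-Zapirain, Free groups are $L^2$-subgroup rigid. arXiv:2403.09515.

[LST] M. Larsen, A. Shalev and P. H. Tiep, Probabilistic Waring problems for finite simple groups. Ann. of Math. 190 (2019).

[M] S. Mukherjee, Estimation of parameters in non uniform models on permutations. Preprint, May 2014.

[Mo] A. Montanari, Estimating random variables from random sparse observations. Eur. Trans. Telecommun. 19 (2008).

[Na] H. Narayanan, Submodular functions and electrical networks. North-Holland (1997).

[Ni] A. Nica, On the number of cycles of given length of a free word in several random permutations. Random Structures Algorithms 5 (1994).

[PP] D. Puder and O. Parzanchevski, Measure preserving words are primitive. J. Amer. Math. Soc. 28 (2015).

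[Sa] B. Sagan, The symmetric group, second edition. Springer (2001).

[Sh] Y. Shomroni, Polymatroids on free groups, with an appendix joint with N. Ta Shma. arXiv:2612.51137.

[ST] Y. Shomroni and N. Ta Shma, Independent words are freely separated. arXiv:2612.51134.

[St] J. Stallings, Topology of finite graphs. Invent. Math. 71 (1983).

[Ta] M. Takahasi, Note on chain conditions in free groups. Osaka Math. J. 3 (1951).

[Tr] J. Trashorras, Large deviations for symmetrised empirical measures. J. Theoret. Probab. 21 (2008).

## 4. Appendix: Proof of Proposition 2.4

The proof uses two lemmas. The first says that centered monomials have small mean under $\mathbb P$. The second expands an invariant function in these monomials, with controlled coefficients. Throughout, $n$ is large and constants depend only on $\Gamma$ and $k$.

**Definition 4.1.** Let $\mathbf m=(m_e)_{e\in E}$ be nonnegative integers with sum $m\ge1$. A *pattern* $S$ of size $\mathbf m$ assigns to each $e$ two lists $\mathbf i_e,\mathbf j_e$, each of $m_e$ distinct points of $[n]$. Put
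$$1_S=\prod_{e}\prod_{l\le m_e}1\{\beta_e(i_{e,l})=j_{e,l}\},\qquad \bar1_S=\prod_{e}\prod_{l\le m_e}\Big(1\{\beta_e(i_{e,l})=j_{e,l}\}-\frac1n\Big).$$
Regard $S$ as a graph with $m$ edges, joining the vertices $(e^+,i_{e,l})$ and $(e^-,j_{e,l})$ of $V\times[n]$. Its degrees are at most $2k$, since $\Gamma$ is folded.

The group $S_n^V$ acts by $\beta_e\mapsto\sigma_{e^-}\beta_e\sigma_{e^+}^{-1}$, preserving both $\mathbb P$ and $\mathbb U$. A function fixed by this action is called *invariant*. The group also acts on patterns, and an orbit is called a *shape*. A shape is determined by the partition of the $2m$ edge ends into vertices. So there are at most $(2m)^{2m}$ shapes of size $\mathbf m$.

The gain from isolated edges in the next proof is of the kind used in [B].

**Lemma 4.2.** *Let $c_0=(1-\alpha)/(4k)$. Every pattern with $m\le n^{1/3}$ satisfies*
$$|\mathbb E_{\mathbb P}\bar1_S|\le(Cm)^{Cm}\,n^{-(1+c_0)m}.$$

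*Proof.* Condition on $\tau$, and send each vertex $(v,i)$ of $S$ to $\tau_v^{-1}(i)$. Let $t$ be the number of vertices minus the number of images. Each edge of $S$ becomes a condition of the form $\pi_s(x)=y$.

Call an edge *isolated* if neither endpoint shares its image with another vertex. At most $2t$ vertices share an image, so the number $a$ of isolated edges is at least $m-4kt$. Since $\Gamma$ is folded, the condition of an isolated edge shares neither its argument nor its value with another condition of the same label.

In $n^m\bar1_S$, expand the factors belonging to the other edges. This gives at most $2^m$ terms, indexed by sets $B$ of such edges. A term vanishes unless some $\pi$ satisfies all the conditions in $B$. Assume this, and let $b_s$ be the number of distinct conditions of label $s$ in $B$.

Let $R_v$ be the set of images of the vertices of $S$ over $v$. Let $R_e$ be the set of conditions coming from the edges of $B$ over $e$. Define the redundancies
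$$u(A)=\sum_{v\in A}|R_v|-\Big|\bigcup_{v\in A}R_v\Big|,\qquad u_s(A)=\sum_{e\in A}|R_e|-\Big|\bigcup_{e\in A}R_e\Big|.$$
Here $u_s(A;A')$ counts the conditions common to $A$ and $A'$. Distinct compatible conditions of one label have distinct arguments and distinct values, so $u_s(A;A')\le u(A^\pm;A'^\pm)$. Lemma 2.2(b) gives
$$|B|-\sum_sb_s\le\alpha t.$$

Let $a_s$ be the number of isolated edges of label $s$. Define $G(z)=n^z(n-z)!/n!$, using the gamma function, and let $\Delta$ be the forward difference. The conditional expectation of the term indexed by $B$ is
$$\pm\, n^{|B|-\sum_sb_s}\prod_s\Delta^{a_s}G(b_s).$$
For complex $|z|\le\sqrt n$ one has $(\log G)'(z)=O((|z|+1)/n)$, and so $|G(z)|\le C$. Cauchy's estimate gives
$$|\Delta^{a_s}G(b_s)|\le\sup_{[0,m]}|G^{(a_s)}|\le C\,a_s!\,(2/\sqrt n)^{a_s}.$$
Therefore $|\mathbb E[n^m\bar1_S\mid\tau]|\le(Cm)^mn^{\alpha t-a/2}$.

The numbers $t$ and $a$ depend only on the partition of the vertices by their images. There are at most $(2m)^{2m}$ such partitions. Revealing the images one at a time shows that each has probability at most $(2/n)^t$. Finally,
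$$(1-\alpha)t+a/2\ge c_0(4kt+a)\ge c_0m,$$
which proves the lemma. $\square$

The *level* of a partition $\lambda$ of $n$ is $n-\lambda_1$. For a function $\phi$ on $S_n^E$, let $\phi^{\mathbf m}$ be the sum of its isotypic components in which each $\lambda_e$ has level $m_e$. Norms below are taken under $\mathbb U$.

**Lemma 4.3.** *Let $\phi$ be invariant, let $q\ge2$ be an integer with $qm\le n^{1/3}$, and put $q'=q/(q-1)$. Then $\phi^{\mathbf m}=\sum_Sc(S)\bar1_S$, where the sum is over patterns of size $\mathbf m$, and*
$$\sum_S|c(S)|\le(Cqm)^{Cm}\,n^m\,\|\phi\|_{q'}.$$

*Proof.* On functions of one permutation, let $\Pi_j$ be the conditional expectation given the values on a $j$-element set, averaged over all such sets. This is convolution with a conjugation invariant probability measure. On an irreducible representation $V_\lambda$ it is the scalar $\dim V_\lambda^{S_{n-j}}/\dim V_\lambda$.

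For $\lambda=(n-l,\mu)$ with $\mu\vdash l$, and $j\le n/2$, the branching rule shows that this scalar is
$$\binom jl\nu_\mu,\qquad\text{where }\ \nu_\mu=\frac{\dim V_\mu}{\dim V_{(n-l,\mu)}}\ge n^{-l}.$$
Put $b=\lfloor n/(2m)\rfloor$, and for $l\le m$ let
$$R_l=\sum_{i=0}^l(-1)^{l-i}\binom li\Pi_{ib}.$$
The operator $R_l$ annihilates all levels below $l$, and multiplies the component $(n-l,\mu)$ by $b^l\nu_\mu$. It is self adjoint and has norm at most $2^l$ on $L^q$. Set $R=\bigotimes_eR_{m_e}$ and $\Pi=\bigotimes_e\Pi_{m_e}$, and define
$$M(S)=\mathbb E_{\mathbb U}[\phi\cdot R1_S].$$
Extend $M$ by zero to lists with repeated entries.

Summing $1_S$ over one entry of one list gives the indicator of a smaller pattern, which $R$ annihilates. Hence
$$\text{the sum of }M\text{ over any single entry is zero.}\tag{4.1}$$
Also $M$ is constant on each shape $\Sigma$, because $\phi$ is invariant. Writing $M[\Sigma]$ for its sum over $\Sigma$, one has $\sum_S|M(S)|=\sum_\Sigma|M[\Sigma]|$.

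First suppose that all vertices of $\Sigma$ have degree at least two, and put $N_\Sigma=\sum_{S\in\Sigma}1_S$. Expand $\mathbb E_{\mathbb U}N_\Sigma^q$, and group the $q$-tuples of patterns by the partition of their edge ends into vertices. There are at most $(2qm)^{2qm}$ groups. If the union of the patterns has $v$ vertices and $e$ distinct edges, then $v\le e$ by the degree condition. The group therefore contributes at most $n^v(2/n)^e\le2^{qm}$. By Hölder's inequality,
$$|M[\Sigma]|\le2^m\|N_\Sigma\|_q\|\phi\|_{q'}\le4^m(2qm)^{2m}\|\phi\|_{q'}.$$

If instead $\Sigma$ has a vertex of degree one, apply (4.1) to the corresponding entry. This writes $-M[\Sigma]$ as a sum of at most $2m$ terms $M[\Sigma']$, where each $\Sigma'$ has one vertex fewer. The reduction ends after at most $2m$ steps. Summing over shapes gives
$$\sum_S|M(S)|\le(Cqm)^{Cm}\|\phi\|_{q'}.\tag{4.2}$$

It remains to recover $\phi^{\mathbf m}$. By the definition of $\Pi$,
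$$\sum_SM(S)1_S=\Pi R\phi.$$
The operator $\Pi$ annihilates the levels above $m_e$ in each coordinate, and $R$ annihilates those below. So $\Pi R\phi$ is $\phi^{\mathbf m}$ with its component $(\mu_e)_{e\in E}$ multiplied by
$$\prod_eb^{m_e}\nu_{\mu_e}^2\ge(4mn)^{-m}.$$

For fixed lists $\mathbf i_e$, regard $M$ as a function of the lists $\mathbf j_e$. It is an equivariant image of $R\phi$, so in each coordinate it lies in the level $m_e$ part of the permutation module on lists of length $m_e$. By Pieri's rule, that part is
$$\bigoplus_{\mu\vdash m_e}V_{(n-m_e,\mu)}\otimes V_\mu$$
under $S_n\times S_{m_e}$, where the second factor reorders the list.

The multipliers can therefore be undone by a central element $z$ of the group algebra of $\prod_eS_{m_e}$. Each coefficient of $z$ is at most its largest eigenvalue in absolute value, hence at most $(4mn)^m$. With $c=zM$,
$$\phi^{\mathbf m}=\sum_Sc(S)1_S,\qquad \sum_S|c(S)|\le m!\,(4mn)^m\sum_S|M(S)|.$$
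Reordering lists preserves (4.1), so each $1_S$ may be replaced by $\bar1_S$. Together with (4.2), this proves the lemma. $\square$

*Proof of Proposition 2.4.* Let $d=\lfloor n^\gamma\rfloor$ and $q=\lceil d\log n\rceil$, and normalize so that $\mathbb E_{\mathbb U}h^2=1$. The functions of degree at most $d$ form a translation invariant space of dimension at most $n^{2d|E|}$. Hence $\|h^2\|_\infty\le n^{2d|E|}$, and
$$\|h^2\|_{q'}\le\|h^2\|_1^{1/q'}\|h^2\|_\infty^{1/q}\le e^{2|E|}.$$

Let $\phi$ be the average of $h^2$ under $S_n^V$. It is invariant, has degree at most $2d$, and obeys the same norm bound. Its means under $\mathbb P$ and $\mathbb U$ are those of $h^2$.

If $\gamma$ is small, Lemmas 4.2 and 4.3 apply to every $\mathbf m$ with $1\le m\le2d|E|$. There are at most $|E|^m$ vectors $\mathbf m$ with sum $m$. Therefore
$$|\mathbb E_{\mathbb P}h^2-1|\le\sum_{\mathbf m\ne0}|\mathbb E_{\mathbb P}\phi^{\mathbf m}|\le\sum_{m=1}^{2d|E|}\big((Cqd)^Cn^{-c_0}\big)^m.$$
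The constants $C$ and $c_0$ do not depend on $\gamma$. For $\gamma$ small enough and $n$ large, the right side is at most $n^{-\gamma}$. $\square$
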